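# EXPONENTIAL CONSISTENCY AND NEARLY OPTIMAL RATES FOR LINEAR DENSITY ESTIMATORS IN SEVERAL VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear estimators of a density on $[0,1]^d$, $d\ge2$, whose maximal $L_1$-risk over a class of integer mixed smoothness $s$ is $n^{-s/(2s+1)+o(1)}$. For $d\ge3$, no such estimator converges exponentially at any density bounded away from zero on a subcube. If a risk of $n^{-s/(2s+1)+\delta}$ is allowed, with $\delta$ small and at least $3d\log\log n/\log n$, the least probability of an error above a fixed $\varepsilon\le1$, at any density of the class, is $\exp\{-\Theta(\varepsilon n\delta^{d-2})\}$. For $d=2$ the obstruction disappears: a combination of spline estimators has nearly optimal risk, is strongly consistent on $L\log L$, and converges exponentially on every $L_p$, $p>1$. No nearly optimal linear estimator does this under the weaker conditions $\int f\varphi(f)<\infty$ with $\varphi(t)=o(\log t)$ or $\varphi(t)=t^{o(1)}$, respectively.

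## 1. Introduction

Let $N$ be the cardinal B-spline of even order $r$, that is, the density of a sum of $r$ independent variables uniform on $[0,1]$. Ciesielski's kernel [4] with window $h$ is

$$Q_h(x,y)=h^{-1}\sum_{k\in\mathbf Z}N(x/h-k)\,N(y/h-k).$$

It is symmetric, takes values in $[0,1/h]$, vanishes for $|x-y|>rh$, and has integral one in each variable. We use the same letter for a kernel and its integral operator.

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbf R^d$. A *linear estimator* and its error are given by

$$f_n(x)=n^{-1}\sum_{j=1}^nK_n(x,X_j),\qquad J_n=\|f_n-f\|_1. \tag{1.1}$$

Here $K_n$ is any nonrandom real Borel function with $K_n(\cdot,y)\in L_1$ for each $y$.

For $d=1$ and $K_n=Q_{h_n}$, Krzykowski [12] proved that convergence of $J_n$ to zero in probability for one density implies exponential convergence for all densities. The corresponding theorem for kernel estimators is Devroye's [6]. Thus the window can be tuned for the best rate without losing exponential convergence. We determine how far this remains true in several variables.

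From now on $d\ge2$, and the densities to be estimated vanish outside $I=[0,1]^d$. Fix an integer $s\ge1$. Let $\mathcal F$ consist of the densities whose weak derivatives on $\mathbf R^d$ satisfy

$$\|\partial^\alpha f\|_1\le L\qquad\text{for all }\alpha\in\{0,s\}^d. \tag{1.2}$$

We assume $L$ so large that some density $f_0\in C^\infty(\mathbf R^d)$, vanishing outside $I$, satisfies (1.2) strictly. Integration of $\partial^{(s,\dots,s)}f$ shows that members of $\mathcal F$ are continuous and bounded by $L$. Put

$$R_n=\sup_{f\in\mathcal F}E_fJ_n,\qquad \beta=1/(2s+1).$$

We call an estimator *nearly optimal* if $R_n\le n^{-s\beta+o(1)}$. The exponent is that of the classical lower bound in one variable [2].

Nearly optimal estimators come from Smolyak's construction [16]. Let $r$ be the least even integer with $r\ge s$. Choose $\gamma_0,\dots,\gamma_{s-1}$ with $\sum_l\gamma_l=1$ and $\sum_l\gamma_l2^{-lk}=0$ for $0<k<s$. For an integer $1\le b\le\beta\log_2n$, put $q=\lfloor\beta b^{-1}\log_2n\rfloor$ and

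$$P_j=\sum_l\gamma_lQ_{2^{-bj-l}},\qquad D_0=P_0,\qquad D_j=P_j-P_{j-1}\quad(1\le j\le q).$$

The *spline estimator with step $b$* is (1.1) with the kernel

$$T=\sum_{j_1+\dots+j_d\le q}D_{j_1}\otimes\dots\otimes D_{j_d}. \tag{1.3}$$

Density estimation under mixed smoothness is studied, for example, in [8]. Exact large deviation exponents of $J_n$ are known for histograms [1] and for ordinary kernel estimators [13]. For general linear estimators, the standard tool is McDiarmid's inequality in the form used by Devroye [7]:

$$\Pr\{|J_n-EJ_n|>\varepsilon\}\le2\exp\{-n\varepsilon^2/(2\Lambda_n^2)\},\qquad \Lambda_n=\sup_y\|K_n(\cdot,y)\|_1. \tag{1.4}$$

Kernels of the hyperbolic cross type (1.3) have unbounded $L_1$-norms (see [9]), so (1.4) does not decide our question. The statistical cost of imposing bounded differences is investigated, for other problems, in [3]. Our lower bound assumes neither bounded differences nor a bound on $\Lambda_n$. It concerns the tail of $J_n$ at a single density.

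## 2. The Theorems

As in [12], $J_n\to0$ *exponentially* means that for every $\varepsilon>0$ there is $c>0$ with $\Pr\{J_n>\varepsilon\}\le e^{-cn}$ for all large $n$. We call a density *positive on a cube* if it is bounded away from zero almost everywhere on some nondegenerate cube in $I$. Every member of $\mathcal F$ has this property.

**THEOREM A.** *For $d\ge2$ the following are equivalent:*

(i) *$d=2$;*

(ii) *some nearly optimal linear estimator converges exponentially for at least one density positive on a cube;*

(iii) *some nearly optimal linear estimator converges exponentially for all densities in $\bigcup_{p>1}L_p$;*

(iv) *some nearly optimal linear estimator converges in probability for all densities with $\int f\log^+f<\infty$;*

(v) *the same holds with convergence with probability one.*

This follows from two more precise results.

**THEOREM B.** *Let $d\ge3$. There are constants $c_1,c_2>0$, depending only on $d$ and $s$, with the following property. Let $f$ be positive on a cube and let $0<\varepsilon\le1$. Then there are $n_0$ and $\delta_0>0$ such that, whenever*

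$$n\ge n_0,\qquad 3d\,\frac{\log\log n}{\log n}\le\delta\le\delta_0, \tag{2.1}$$

*the following statements hold.*

(a) *Every linear estimator with $R_n\le n^{-s\beta+\delta}$ satisfies*

$$\Pr\nolimits_f\{J_n>\varepsilon\}\ge\exp\{-c_1\varepsilon n\delta^{d-2}\}.$$

(b) *The spline estimator with step $b=\lfloor\delta(\log_2n)/(2sd)\rfloor$ has $R_n\le n^{-s\beta+\delta}$ and, if $f\in\mathcal F$,*

$$\Pr\nolimits_f\{J_n>\varepsilon\}\le\exp\{-c_2\varepsilon n\delta^{d-2}\}.$$

In particular, for $d\ge3$, exponential convergence of a linear estimator at one density positive on a cube forces $R_n>n^{-s\beta+\delta}$ for some $\delta>0$ and all large $n$.

**THEOREM C.** *For $d=2$, the spline estimator with step $1$ has $R_n=O(n^{-s\beta}\log^2n)$, and*

(a) *$J_n\to0$ with probability one if $\int f\log^+f<\infty$;*

(b) *$J_n\to0$ exponentially if $f\in L_p$ for some $p>1$.*

*Conversely, take any nearly optimal linear estimator and any nondecreasing $\varphi:[0,\infty)\to[0,\infty)$.*

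(c) *If $d\ge2$ and $\varphi(t)=o(\log^{d-1}t)$, then convergence in probability fails for some density with $\int f\varphi(f)<\infty$.*

(d) *If $d=2$ and $\varphi(t)\le t^{o(1)}$, then exponential convergence fails for some density with $\int f\varphi(f)<\infty$.*

We do not decide whether the exponent $d-1$ in (c) is best possible for $d\ge3$.

The dimension enters as follows. Moving a mass $\theta$ onto a Riesz product with $q$ scales costs relative entropy of order $\theta q$. We shall show that it displaces an accurate linear estimator by at least a multiple of $\theta q^{d-1}$. In the plane the two orders agree, and the main task is to show that no other perturbation does better against (1.3).

Four lemmas prepare the proofs. The first says that a staircase projection in two parameters has the exponential integrability of a one-parameter operator. Its proof combines a forward and backward martingale decomposition, in the spirit of Lyons and Zheng [14], with the usual argument for Fefferman's duality inequality [10]. Maximal functions over incomparable rectangles have been studied in connection with Zygmund's conjecture, by Córdoba [5] and more recently by G. Rey. We claim no priority for the dyadic case of the intermediate inequality (2.3).

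**LEMMA 1.** *Let $E_0,E_1,\dots$ be the conditional expectations of a filtration on a probability space $\Omega$. Suppose that $E_ig\le\varkappa E_{i-1}g$ for $g\ge0$ and $i\ge1$. Put $\Delta_0=E_0$ and $\Delta_i=E_i-E_{i-1}$. For integers $k(0)\ge\dots\ge k(m)\ge0$, let*

$$\Pi=\sum_{i=0}^m\Delta_i\otimes E_{k(i)}.$$

*There is $C_0$, depending only on $\varkappa$, such that $E\exp(|\Pi\phi|/C_0)\le2e$ for every measurable $\phi$ on $\Omega^2$ with $|\phi|\le1$.*

*Proof.* Let $g>0$ be bounded and bounded away from zero on $\Omega^2$, with $Eg=1$. Put $H=E(g\log g)$ and $g_{i,j}=(E_i\otimes E_j)g$, where $E_\infty$ denotes the identity.

Consider the lattice path that starts at $(0,k(0))$, descends by unit steps to $(0,k(1))$, moves right to $(1,k(1))$, and continues in this way to $(m,k(m))$. For an edge $e$, let $g_e^+$ and $g_e^-$ be the values of $g_{i,j}$ at its ends with larger and smaller $i+j$, respectively. Set

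$$z_e=\frac{g_e^+-g_e^-}{\sqrt{g_e^-}},\qquad V^2=\sum_ez_e^2.$$

For the edge joining $(i-1,j)$ to $(i,j)$, the conditional Cauchy–Schwarz inequality in the second variable gives

$$Ez_e^2\le E\frac{(g_{i,\infty}-g_{i-1,\infty})^2}{g_{i-1,\infty}}
\le2\varkappa\,E\big(g_{i,\infty}\log g_{i,\infty}-g_{i-1,\infty}\log g_{i-1,\infty}\big).$$

The second inequality is Taylor's formula for $t\log t$. The linear term has mean zero, and the second derivative is at least $1/(\varkappa g_{i-1,\infty})$ on the relevant interval. These bounds telescope in $i$. Vertical edges are treated symmetrically, so

$$EV^2\le4\varkappa H. \tag{2.2}$$

Let $u_0,u_1,\dots$ be the successive values of $\sqrt{g_{i,j}}$ on the path, and let $U$ be their maximum. We claim that

$$EU^2\le C(1+H), \tag{2.3}$$

where $C$ depends only on $\varkappa$.

The horizontal $z_e$, ordered by increasing $i$, are martingale differences in the first variable. The vertical $z_e$, ordered by increasing $j$, are martingale differences in the second. Let $M_1,M_2$ be the maximal absolute values of these two martingales. Doob's inequality gives $EM_1^2+EM_2^2\le4EV^2$. Moreover,

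$$\Big|\sqrt{g_e^+}-\sqrt{g_e^-}\Big|\le|z_e|,\qquad
\sqrt{g_e^+}-\sqrt{g_e^-}=\frac{z_e}2-\frac{\big(\sqrt{g_e^+}-\sqrt{g_e^-}\big)^2}{2\sqrt{g_e^-}}. \tag{2.4}$$

Fix a point of $\Omega^2$. Choose $t_1$ with $u_{t_1}=U$, and let $t_0$ be the least index such that $u_t\ge U/2$ for $t_0\le t\le t_1$. Either $t_0=0$ or $u_{t_0-1}<U/2$. In both cases $u_{t_0}\le u_0+U/2+V$. Summing (2.4), with the appropriate signs, between $t_0$ and $t_1$ yields

$$U-u_{t_0}\le M_1+M_2+V^2/U.$$

If $U\ge V$, it follows that $U\le2(u_0+2V+M_1+M_2)$. If $U<V$, that inequality is trivial. Since $Eu_0^2=1$, this proves (2.3).

Now let $e_i$ be the $i$-th horizontal edge, and put $\phi_i=(\Delta_i\otimes E_\infty)\phi$. By self-adjointness and Cauchy–Schwarz,

$$|E(g\,\Pi\phi)|\le1+\Big|\sum_{i=1}^mE(g_{e_i}^+-g_{e_i}^-)\phi_i\Big|
\le1+(EV^2)^{1/2}\Big(E\sum_{i=1}^mg_{e_i}^-\phi_i^2\Big)^{1/2}.$$

Put $A_0=0$ and $A_i=\max_{l\le i}g_{e_l}^-$. This process is predictable in the first variable. Also, $(E_{l-1}\otimes E_\infty)\sum_{i\ge l}\phi_i^2\le1$. Therefore

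$$E\sum_{i\ge1}g_{e_i}^-\phi_i^2\le\sum_{l\ge1}E\Big[(A_l-A_{l-1})\sum_{i\ge l}\phi_i^2\Big]\le EA_m\le EU^2.$$

By (2.2) and (2.3), $|E(g\,\Pi\phi)|\le C_0(1+H)$.

Finally, take $Z=\pm\Pi\phi/C_0$ and $g=e^Z/Ee^Z$. Then $\log Ee^Z=E(gZ)-H\le1$. Adding the bounds for the two signs completes the proof. ∎

The operators $Q_h$ are not conditional expectations. For dyadic windows, however, they can be represented simultaneously by one filtration, as in Rota's dilation [15]. This gives the next lemma.

**LEMMA 2.** *There is $C_1$, depending only on $d$ and $s$, such that the operator (1.3) satisfies, for all measurable $|\phi|\le1$,*

$$\int_I(T\phi)^2\le C_1,\qquad \int_I\exp\Big\{\frac{|T\phi|}{C_1q^{d-2}}\Big\}\le C_1.$$

*Proof.* Let $S_0$ be uniform on $\{1-r,\dots,0\}$. Let $\eta_1,\eta_2,\dots$ be binomial $(r,1/2)$, with all these variables independent. Put

$$S_j=2S_{j-1}+\eta_j,\qquad Y=\lim_j2^{-j}S_j.$$

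Let $E_j$ denote conditioning on $S_0,\dots,S_j$. The hypothesis of Lemma 1 holds with $\varkappa=2^r$.

The variable $\sum_{m\ge1}2^{-m}\eta_m$ is distributed as a sum of $r$ independent uniform variables. Hence, given $S_0,\dots,S_j$, the density of $Y$ is $2^jN(2^jy-S_j)$. In particular, $Y$ has density $1/r$ on $(0,1)$.

By induction, $\Pr\{S_j=k\}=2^{-j}/r$ for $-r<k<2^j$. Indeed, all integers $m$ with $0\le k-2m\le r$ satisfy $-r<m<2^{j-1}$, and $\eta_j$ has each parity with probability $1/2$. Bayes' formula now gives $\Pr\{S_j=k\mid Y=y\}=N(2^jy-k)$ for $0<y<1$. Thus, for bounded $\psi$,

$$Q_{2^{-j}}\psi(y)=E\big[E_j\psi(Y)\mid Y=y\big],\qquad 0<y<1. \tag{2.5}$$

Take $d$ independent copies of this construction, and write $\mathbf Y$ for the resulting vector. Expanding the $P_j$ gives $T=\sum_{\mathbf l}\gamma_{l_1}\cdots\gamma_{l_d}T_{\mathbf l}$. Here $T_{\mathbf l}$ is (1.3) with $P_j$ replaced by $Q_{2^{-bj-l_i}}$ in coordinate $i$. Let $\Pi_{\mathbf l}$ be the same expression with $E_{bj+l_i}$ in that place. By (2.5) and Jensen's inequality,

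$$\int_IF(T_{\mathbf l}\phi)\le r^d\,EF\big(\Pi_{\mathbf l}[\phi(\mathbf Y)]\big)$$

for every convex $F\ge0$. The operator $\Pi_{\mathbf l}$ is an orthogonal projection, which proves the first assertion.

For the second, group the terms of $\Pi_{\mathbf l}$ according to $(j_3,\dots,j_d)$. There are at most $(q+1)^{d-2}$ groups. Each is the tensor product of an operator from Lemma 1 with an operator of $L_\infty$-norm at most $2^{d-2}$. Lemma 1, Fubini's theorem and convexity give

$$E\exp\big\{|\Pi_{\mathbf l}[\phi(\mathbf Y)]|/(C_0(2q+2)^{d-2})\big\}\le2e.$$

One more use of convexity handles the sum over $\mathbf l$. ∎

The following estimates of bias and variation are of a standard kind.

**LEMMA 3.** *There is $C=C(d,s)$ such that, for every compactly supported $u$ with the indicated derivatives in $L_1$ and every density $f$ on $I$, the spline estimator satisfies*

$$\|Tu-u\|_1\le Cq^d2^{bsd}n^{-s\beta}\max_{\alpha\in\{0,s\}^d}\|\partial^\alpha u\|_1,\qquad
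E_f\|f_n-Tf\|_1\le Cq^dn^{-s\beta}.$$

*Moreover, $\Lambda_n\le Cq^d$, and the functions $T(\cdot,y)$, $y\in I$, span a space of dimension at most $Cq^dn^\beta$.*

*Proof.* The Fourier transform of $N$ has zeros of order $r$ at the nonzero multiples of $2\pi$. By Poisson summation, $\sum_kp(k)N(x-k)=\int p(t)N(x-t)\,dt$ for polynomials $p$ of degree less than $r$. Consequently $Q_hp(x)=Ep(x+h(W-W'))$, where $W,W'$ are independent with density $N$. By the choice of the $\gamma_l$, the operator $P_j$ reproduces polynomials of degree less than $s$.

Put $h=2^{-bj}$. Taylor's formula shows that $\mathrm{Id}-P_j=A_j\partial^s$, where the kernel of $A_j$ is bounded by $Ch^{s-1}$ and supported in $|x-y|\le rh$. Thus $A_j$ has $L_1$-norm at most $Ch^s$.

With $D_{q+1}=\mathrm{Id}-P_q$, the operator $\mathrm{Id}-T$ is the sum of the products $\bigotimes_iD_{j_i}$ over $0\le j_i\le q+1$ with $\sum j_i>q$. Applied to $u$, each has norm at most

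$$C2^{-bs\sum_i(j_i-1)_+}\max_\alpha\|\partial^\alpha u\|_1\le C2^{-bs(q+1-d)}\max_\alpha\|\partial^\alpha u\|_1.$$

Since $2^{b(q+1)}>n^\beta$, the first bound follows.

Next, $T$ is a combination, with bounded coefficients, of at most $Cq^d$ kernels $Q=\bigotimes_iQ_{h_i}$. They have $h_i\le1$ and $\prod h_i^{-1}\le Cn^\beta$. This gives the last two assertions. The estimator with kernel $Q$ vanishes outside $[-r,1+r]^d$, and its variance at $x$ is at most $Cn^{\beta-1}Qf(x)$. Cauchy–Schwarz and $(1-\beta)/2=s\beta$ give the second bound. ∎

The fourth lemma concerns an arbitrary linear estimator. Its part (b) is a form of the $L_1+L_2$ description of sums of independent variables [11]. Write $\langle\xi\rangle=\prod_i(1+|\xi_i|)^s$.

**LEMMA 4.** *Let $w$ be a $C^\infty$ density supported in $I$. There is $C=C(d,s,L,w)$ such that every kernel $K=K_n$ with $R=R_n\le1$ has the following properties.*

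(a) *For $w_\xi(y)=w(y)e^{-i\xi\cdot y}$ we have $\|Kw_\xi-w_\xi\|_1\le CR\langle\xi\rangle$.*

(b) *We can write $K(x,y)=k_0(x)+K'(x,y)+K''(x,y)$, where $\|k_0\|_1\le2$ and*

$$\iint|K'(x,y)|w(y)\,dy\,dx\le CR,\qquad \int\Big(\int K''(x,y)^2w(y)\,dy\Big)^{1/2}dx\le CR\sqrt n.$$

*Proof.* Fix $a>0$ so small that $f_*=(1-a)f_0+aw$ satisfies (1.2) strictly. An integrable sum of independent random elements of $L_1$ has integrable summands. Hence $\iint|K(x,y)|f_*(y)\,dy\,dx<\infty$. Jensen's inequality gives $\|Kf-f\|_1\le R$ on $\mathcal F$.

Let $u$ be the real or imaginary part of $w_\xi$. Then $|u|\le w$ and $\|\partial^\alpha u\|_1\le C\langle\xi\rangle$ for $\alpha\in\{0,s\}^d$. For $\eta=c/\langle\xi\rangle$ with $c$ small, the density $(f_*+\eta u)/(1+\eta\int u)$ belongs to $\mathcal F$. Thus $\eta\|Ku-u\|_1\le3R$, which proves (a).

For (b), sample from $f_*$ and put

$$k_0=Kf_*,\qquad \zeta_j=K(x,X_j)-k_0(x),\qquad t=t(x)=E\Big(\sum_j\zeta_j^2\Big)^{1/2}.$$

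The Marcinkiewicz–Zygmund inequality says that $t\le CE|\sum_j\zeta_j|$. Hence $\int t(x)\,dx\le CnR$. Let $K'$ be the part of $K-k_0$ whose absolute value exceeds $2t(x)$, and let $K''$ be the rest. We may suppose that $0<t<\infty$.

Markov's inequality gives $\Pr\{\max_j|\zeta_j|\le2t\}\ge1/2$. By considering the disjoint events on which just one $|\zeta_j|$ exceeds $2t$, we obtain

$$t\ge\tfrac n2E|K'(x,X_1)|.$$

Let $W=\sum_jK''(x,X_j)^2$ and $\mu=EW$. Then $\operatorname{Var}W\le4t^2\mu$. If $\mu\ge32t^2$, Chebyshev's inequality would give $\Pr\{W\ge\mu/2\}\ge1/2$. This would imply $t\ge E\sqrt W\ge2t$, which is impossible. So $nEK''(x,X_1)^2\le32t^2$. Integrating these two estimates in $x$, after taking the square root of the second, and using $w\le f_*/a$, we get (b). ∎

## 3. Proofs of Theorems A, B and C

We first establish two tail estimates. Lemma 5 is the upper estimate for the spline estimator, and Lemma 6 is the lower estimate for all linear estimators.

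**LEMMA 5.** *Let $f$ be a density on $I$, let $\lambda,\varepsilon>0$, and put*

$$v(\lambda)=\sup_{|\phi|\le1}\int f\,(T\phi)^2e^{\lambda|T\phi|}.$$

*Then the spline estimator satisfies*

$$\Pr\nolimits_f\{\|f_n-Tf\|_1>\varepsilon/2\}\le\exp\big\{Cq^dn^\beta-n\lambda\big(\varepsilon/4-\lambda v(\lambda)\big)\big\}. \tag{3.1}$$

*If $\lambda\le1/(8C_1q^{d-2})$, then $v(\lambda)\le C\|f\|_\infty q^{(d-2)/2}$. Here $C=C(d,s)$. If $d=2$ and $f\in L_p$ with $p>1$, then $v(\lambda)$ is bounded uniformly in $n$ and $b$ for all sufficiently small $\lambda$.*

*Proof.* Let $m$ be the dimension of the space in Lemma 3. Its dual unit ball has a $1/2$-net of at most $5^m$ points. By the Hahn–Banach theorem, there are at most $5^m$ functions $|\phi|\le1$ such that $\|u\|_1\le2\max_\phi\int u\phi$ on this space.

Since $T$ is symmetric, $\int(f_n-Tf)\phi$ is the average of $n$ independent copies of $Z-EZ$, where $Z=T\phi(X_1)$. The inequality $e^z\le1+z+z^2e^{|z|}$ gives $Ee^{\lambda(Z-EZ)}\le e^{\lambda^2v(\lambda)}$. Chernoff's bound and a union bound prove (3.1).

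By Hölder's inequality and Lemma 2, for $\lambda\le1/(8C_1q^{d-2})$,

$$\int_I(T\phi)^2e^{\lambda|T\phi|}\le\Big(\int_I(T\phi)^2\Big)^{3/4}\Big(\int_I(T\phi)^2e^{4\lambda|T\phi|}\Big)^{1/4}\le Cq^{(d-2)/2}.$$

The last assertion follows from Lemma 2 and Hölder's inequality with exponents $p$ and $p/(p-1)$. ∎

**LEMMA 6.** *Let $d\ge2$. There is $\kappa=\kappa(d,s)$ with the following property. For every $C^\infty$ density $w$ supported in $I$ and every $0<\varepsilon\le1$, there are $n_0,\delta_0$ such that the following holds under (2.1).*

*Put $\theta=\kappa\varepsilon\delta^{d-1}$. For each linear estimator with $R_n\le n^{-s\beta+\delta}$ there is a density $g\le e^{d/\delta}w$ such that, for every density $f\ge\theta w$ and for $\tilde f=f+\theta(g-w)$,*

$$\Pr\nolimits_f\{\|f_n-f\|_1>\varepsilon\}+\Pr\nolimits_{\tilde f}\{\|f_n-f\|_1>\varepsilon\}\ge3/4. \tag{3.2}$$

*If also $f\ge ag$ for some $a>0$, then*

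$$\Pr\nolimits_f\{J_n>\varepsilon\}\ge\tfrac14\exp\big\{-2n\theta\big(1+\log(1+\theta/a)\big)\big\}. \tag{3.3}$$

*Proof.* Write $K=K_n$ and $R=R_n$. Constants $C$ may depend on $d,s,L,w$. In this proof, define $q$ and $B$ by

$$q=\lfloor\beta/(12\delta)\rfloor,\qquad B^q=n^{\beta-2\delta}.$$

For small $\delta_0$ and large $n_0$ we have $q\ge2d$, $B\ge n^{6\delta}\ge2$ and $R\le n^{-1/4}$. Direct substitution gives

$$\max\big\{R,\ RB^{sq},\ B^{-q-1},\ R\sqrt{nB^{-q-1}}\big\}\le n^{-\delta}\le(\log n)^{-3d}. \tag{3.4}$$

*Step 1: averages of the kernel.* For a Schwartz function $\Psi(z)=\int e^{i\xi\cdot z}\widehat\Psi(\xi)\,d\xi$, put

$$m(\Psi)=\iint K(x,y)\Psi(x-y)w(y)\,dy\,dx.$$

Parts (a) and (b) of Lemma 4 give, respectively,

$$|m(\Psi)-\Psi(0)|\le CR\int|\widehat\Psi(\xi)|\langle\xi\rangle\,d\xi, \tag{3.5}$$

$$|m(\Psi)|\le C\big(\|\Psi\|_1+R\|\Psi\|_\infty+R\sqrt n\,\|\Psi\|_2\big). \tag{3.6}$$

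*Step 2: a random Riesz product.* Let $\omega$ be the $2\pi$-periodic function equal to $1$ on $[0,\pi)$ and to $-1$ on $[\pi,2\pi)$. Fix a smooth $2\pi$-periodic function $G$ with mean one, such that $0\le G\le3$ and $G=0$ on $[\pi,2\pi]$.

For $1\le i\le d$ and $1\le j\le q$, take standard normal variables $\nu_{ij}$ and variables $\tau_{ij}$ uniform on $[0,2\pi]$, all independent. Set

$$\omega_{ij}(t)=\omega(B^j\nu_{ij}t+\tau_{ij}),\qquad G_{ij}(t)=G(B^j\nu_{ij}t+\tau_{ij}),\qquad \mathbf G(y)=\prod_{i,j}G_{ij}(y_i).$$

Then $EG_{ij}(t)=1$ and $E\,\omega_{ij}(t)G_{ij}(t')=\rho(B^j(t-t'))$, where

$$\rho(t)=\sum_{k\ne0}a_ke^{-k^2t^2/2}.$$

Here the $a_k$ are the Fourier coefficients of the smooth function $u\mapsto E\,\omega(u+\tau_{11})G(\tau_{11})$, whose mean is zero. Thus $\rho$ is a Schwartz function, $|\rho|\le1$ and $\rho(0)=1$.

For $1\le l<q$ define

$$u_{il}=(1-\omega_{i,l+1})\,\omega_{il}\prod_{j<l}\frac{1+\omega_{ij}}2,\qquad
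\psi_l(t)=\rho(B^lt)\prod_{1\le j<l}\frac{1+\rho(B^jt)}2.$$

If $u_{il}(t)\ne0$, the first negative term of $\omega_{i1}(t),\omega_{i2}(t),\dots$ has index $l$ or $l+1$. Hence $\sum_l|u_{il}|\le4$.

Let $\mathcal L$ be the set of $d$-tuples of positive integers with sum $q$. The random function

$$\phi(x)=\sum_{\mathbf l\in\mathcal L}\prod_iu_{il_i}(x_i)$$

satisfies $|\phi|\le4^d$. By independence,

$$E\int\phi\,K(w\mathbf G)=\sum_{\mathbf l\in\mathcal L}\ \sum_{S\subset\{1,\dots,d\}}(-1)^{|S|}m(\Psi_{\mathbf l,S}), \tag{3.7}$$

where

$$\Psi_{\mathbf l,S}(z)=\prod_i\psi_{l_i}(z_i)\prod_{i\in S}\rho(B^{l_i+1}z_i).$$

We have

$$\psi_l(B^{-l}t)=\rho(t)\prod_{j=1}^{l-1}\frac{1+\rho(B^{-j}t)}2.$$

The factors in the product lie in $[0,1]$. For each fixed $k\ge1$, the $k$-th derivative of the $j$-th factor is $O(2^{-jk})$. By Leibniz's rule, the functions $\psi_l(B^{-l}\cdot)$ form a bounded set in the Schwartz space, uniformly in $l$ and $B\ge2$. Therefore $\int|\widehat\psi_l(\xi)|(1+|\xi|)^sd\xi\le CB^{sl}$. By (3.4) and (3.5),

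$$|m(\Psi_{\mathbf l,\emptyset})-1|\le Cn^{-\delta}.$$

If $S\ne\emptyset$, then $|\Psi_{\mathbf l,S}|\le1$ and $\|\Psi_{\mathbf l,S}\|_2^2\le\|\Psi_{\mathbf l,S}\|_1\le CB^{-q-1}$. By (3.4) and (3.6),

$$|m(\Psi_{\mathbf l,S})|\le Cn^{-\delta}.$$

For large $n_0$, each inner sum in (3.7) is therefore at least $1/2$. It follows that

$$E\|K(w\mathbf G)\|_1\ge\tfrac12\,4^{-d}\binom{q-1}{d-1}.$$

The variable $Z=1+\int w\mathbf G$ has mean $2$. Hence some realization satisfies $\|K(w\mathbf G)\|_1\ge4^{-d-1}\binom{q-1}{d-1}Z$. Fix it and put $g=w(1+\mathbf G)/Z$. This is a density, and $g\le(1+3^{dq})w\le e^{d/\delta}w$.

Lemma 4(a) gives $\|Kw\|_1\le2$ for large $n_0$. Consequently, for a suitable $\kappa=\kappa(d,s)$ and small $\delta_0$,

$$\|K(g-w)\|_1\ge4^{-d-1}\binom{q-1}{d-1}-2\ge\frac3\kappa\,\delta^{1-d}. \tag{3.8}$$

*Step 3: coupling.* Construct independent pairs $(X_j,\tilde X_j)$ as follows. With probability $\theta$, draw $X_j$ from $w$ and $\tilde X_j$ from $g$. Otherwise draw their common value from $(f-\theta w)/(1-\theta)$. The two samples have densities $f$ and $\tilde f$.

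Let $D=n^{-1}\sum_j[K(\cdot,\tilde X_j)-K(\cdot,X_j)]$. By (3.8), $\|ED\|_1\ge3\varepsilon$. Now insert the decomposition of Lemma 4(b). The term $k_0$ cancels. Estimate the contribution of $K'$ by first moments, and that of $K''$ by its standard deviation at each $x$. Since $g\le e^{d/\delta}w$, this gives

$$E\|D-ED\|_1\le Ce^{d/\delta}R\le Cn^{1/(3\log\log n)-1/4}\le\varepsilon/4$$

for large $n_0$. Thus $\|D\|_1>2\varepsilon$ with probability at least $3/4$. On this event, one of the two estimates is farther than $\varepsilon$ from $f$. This proves (3.2).

*Step 4: change of measure.* If $f\ge ag$, then

$$H:=\int\tilde f\log(\tilde f/f)\le\int(f+\theta g)\log(1+\theta g/f)\le\theta+\theta\log(1+\theta/a).$$

Let $p$ and $\tilde p$ be the two probabilities in (3.2). If $p\ge1/4$, then (3.3) holds. Otherwise $\tilde p\ge1/2$, and the data processing inequality gives $nH\ge\tilde p\log(1/p)-\log2$. Hence $p\ge\frac14e^{-2nH}$, which is (3.3). ∎

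*Proof of Theorem B.* (a) Choose $w$ supported in a cube on which $f$ is bounded away from zero. For small $\delta_0$ we have $f\ge\theta w\ge\theta e^{-d/\delta}g$. By (3.3),

$$\Pr\nolimits_f\{J_n>\varepsilon\}\ge\tfrac14\exp\{-2\kappa\varepsilon n\delta^{d-1}(2+d/\delta)\}.$$

Since $n\delta^{d-2}\to\infty$ uniformly under (2.1), the factor $1/4$ can be absorbed.

(b) For large $n_0$, the chosen step satisfies $b\ge1$, $2^{bsd}\le n^{\delta/2}$ and $1/\delta\le q\le2d/\delta$. Also $q\le\log_2n$ and $n^{\delta/2}\ge(\log n)^{3d/2}$. Lemma 3 therefore gives $R_n\le n^{-s\beta+\delta}$. In particular, $\|Tf-f\|_1\le\varepsilon/2$ on $\mathcal F$.

Apply Lemma 5 with $\lambda=1/(8C_1q^{d-2})$. Since $d\ge3$, for small $\delta_0$ we have

$$\lambda v(\lambda)\le CLq^{-(d-2)/2}\le\varepsilon/8.$$

The term $Cq^dn^\beta$ in (3.1) is at most $n\lambda\varepsilon/16$ for large $n_0$. Hence $\Pr_f\{J_n>\varepsilon\}\le e^{-n\lambda\varepsilon/16}$, as required. ∎

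*Proof of Theorem C.* The bound on $R_n$ follows from Lemma 3.

(a) Use Lemma 2, the symmetry of $T$, and the inequality $xy\le x\log^+x+e^y$ for $x,y\ge0$. For $u$ supported in $I$ and $\eta>0$, they give

$$\|Tu\|_1=\sup_{|\phi|\le1}\int u\,T\phi\le C_1\int|u|\log^+(|u|/\eta)+C_1^2\eta.$$

Truncate $f$ and then approximate it boundedly almost everywhere. This yields a smooth $f^\circ$ supported in $I$ such that $u=f-f^\circ$ satisfies $\int|u|(1+\log^+(|u|/\eta))\le\eta$. By Lemma 3, $Tf^\circ\to f^\circ$ in $L_1$. Since $\eta$ is arbitrary, $\|Tf-f\|_1\to0$.

Lemma 3 now gives $EJ_n\to0$. As $\Lambda_n=O(\log^2n)$, inequality (1.4) and the Borel–Cantelli lemma give convergence with probability one.

(b) By the proof of (a), $\|Tf-f\|_1\to0$. By Lemma 5 we can fix $\lambda>0$ with $\lambda v(\lambda)\le\varepsilon/8$ for all $n$. The assertion follows from (3.1).

For (c) and (d), fix smooth densities $w_1,w_2,\dots$ with disjoint supports in $I$. Given sufficiently small $\delta_k>0$, near optimality allows us to apply Lemma 6 to $w_k$, with $\varepsilon=1$, at some $n_k>n_{k-1}$. Let $g_k$ be the resulting density, and put

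$$\theta_k=\kappa\delta_k^{d-1},\qquad H_k=2e^{d/\delta_k}\|w_k\|_\infty.$$

We always take $\delta_k$ so small that $\theta_k\|w_k\|_\infty\le1/4$. In particular, $\sum\theta_k\le1/4$.

If a density satisfies $f\le1+\sum a_kg_k$ with $0\le a_k\le1$, then

$$\int f\varphi(f)\le\varphi(2)+2\sum_ka_k\varphi(H_k). \tag{3.9}$$

Indeed, wherever $f>2$ we have $f\le2a_kg_k\le H_k$ for one $k$.

(c) By the hypothesis on $\varphi$, we can choose $\delta_k$ with $\theta_k\varphi(H_k)\le2^{-k}$. For $\sigma\in\{0,1\}^{\mathbf N}$ put

$$f_\sigma=\mathbf 1_I+\sum_k\sigma_k\theta_k(g_k-w_k).$$

These are densities, and $\int f_\sigma\varphi(f_\sigma)<\infty$ by (3.9). Changing $\sigma_k$ changes $f_\sigma$ by at most $1/2$ in $L_1$. Let the $\sigma_k$ be independent fair bits. Then (3.2) gives

$$E_\sigma\Pr\nolimits_{f_\sigma}\{J_{n_k}>1/2\}\ge3/8\qquad\text{for every }k.$$

By dominated convergence, $J_n$ cannot tend to zero in probability for every $f_\sigma$.

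(d) Put $a_k=H_k^{-1/k}$. Choose $\delta_k\le1/k$ so small that $\log H_k\le3/\delta_k$ and $a_k(1+\varphi(H_k))\le2^{-k-1}$. Let

$$f=\Big(1-\sum_ka_k\Big)\mathbf 1_I+\sum_ka_kg_k.$$

By (3.9), $\int f\varphi(f)<\infty$. Moreover, $f\ge\theta_kw_k$ and $f\ge a_kg_k$. Hence (3.3) gives

$$-\frac1{n_k}\log\Pr\nolimits_f\{J_{n_k}>1\}\le\frac{\log4}{n_k}+2\kappa\delta_k\Big(2+\frac3{k\delta_k}\Big)\longrightarrow0.$$

Thus exponential convergence fails at $f$. ∎

*Proof of Theorem A.* Theorem C(a) and (b) show that (i) implies (v) and (iii). Clearly (iii) implies (ii), and (v) implies (iv). Let $d\ge3$. Theorem B(a), applied with arbitrarily small fixed $\delta$, excludes (ii). Theorem C(c), with $\varphi=\log^+$, excludes (iv). ∎

**Remark.** The lower bounds need linearity. Let $f_n$ be the spline estimator with step $1$. Let $\bar f_n$ have the kernel $Q_h^{\otimes d}$ with $h=(\log n)^{-2}$. Its mean error tends to zero for every density on $I$, and is $O(h)$ uniformly on $\mathcal F$.

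Use $f_n$ when $\|f_n-\bar f_n\|_1\le1/\log n$, and use $\bar f_n$ otherwise. The result lies within $1/\log n$ of $\bar f_n$, so by (1.4) it converges exponentially for every density on $I$. Its error is at most $3$ for $n\ge3$, and exceeds that of $f_n$ only if $\|\bar f_n-f\|_1>1/(2\log n)$. On $\mathcal F$ this event has probability $O(\exp\{-cn/\log^2n\})$. This nonlinear estimator is therefore nearly optimal in every dimension.
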